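\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ip}{Inverse Problem}
\newcommand{\f}{\mathfrak f}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\norm}[1]{\|#1\|}

\title{Trapped twin images: exponential instability of near-field phase retrieval from up to three holograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For X-ray phase contrast imaging linearized at a plane wave, Maretzke and Hohage proved a stability bound that decays exponentially with the Fresnel number $\f$. The decay becomes algebraic if the object is homogeneous or if a second hologram is recorded. We show that a slight deformation of the plane wave can defeat each remedy, both together, and also a third hologram. For two-dimensional objects supported in a disc and any prescribed distances, we construct reference waves $\exp(i\f\Phi_\f)$ under which $c\f^2$ independent object modes have contrast at most $e^{-c\f}$ for all large $\f$. The wavefronts $\Phi_\f$ converge smoothly to a limit that is arbitrarily small in $C^2$, so the beam has neither caustics nor dark regions. The orders of the exponent and of the number of modes are optimal. Exponential instability follows for the nonlinear model, both for pure phase objects with two holograms and for general objects with three. Conversely, the known algebraic rates persist, and are exact, for wavefronts that are small in $C^3$ and have bounded higher derivatives. This includes the optimality of the rate $\f^{-1/2}$ conjectured by Maretzke and Hohage.
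\end{abstract}

\section{Introduction}

Hard X-rays pass through light materials with little attenuation, but with a measurable delay. Propagation-based phase contrast imaging, or inline holography, reveals this delay by recording the intensity of the transmitted wave some distance behind the sample. Recovering the sample from such holograms is a phase retrieval problem. Its conditioning is governed by the Fresnel number $\f$, which is large in most experiments.

If the object has compact support, one hologram determines the transmitted wave \cite{M15}. Maretzke and Hohage \cite{MH} quantified this in the contrast transfer function (CTF) model, the linearization at a plane wave. For general objects they bounded the stability constant from below by a multiple of $\f^{1/4}e^{-\f/8}$, and their computations indicate that this is sharp. The bound improves to order $\f^{-1}$ if two holograms are available, or if the object is \emph{homogeneous}, meaning that phase shift and attenuation are proportional. For homogeneous objects with nonzero attenuation they obtained the order $\f^{-1/2}$ and conjectured that it is optimal. The plane-wave analysis has since been extended to finite detectors \cite{M18} and to more holograms \cite{LLHS}.

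Real beams are aberrated \cite{HHHRS}, and strong phase objects require the nonlinear model \cite{HLLS}. Both situations are named in \cite{MH} as possible extensions. Both lead to the CTF operator with the plane wave replaced by another reference wave. Instability is to be expected if this wave has zeros or dark regions, since vortices cause ambiguities \cite{Nugent} and relative phases are lost across dark gaps \cite{ADGY}. But if the reference wave is smooth and its intensity stays close to one in every plane, one might expect the algebraic estimates to carry over.

We show that they do not. There are smooth wavefronts of arbitrarily small curvature for which the stability constant is again $e^{-\Theta(\f)}$, the worst possible order. This holds for homogeneous objects with one or two holograms, and for general objects with two or three, at any prescribed distances. The number of exponentially unstable modes is of order $\f^2$, which is also maximal. For the two settings treated in \cite{MH} we locate the threshold. Among wavefronts with bounded higher derivatives, smallness in $C^3$ preserves the algebraic rates, while smallness in $C^s$ for $s<3$ does not.

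The mechanism is trapping. A wave packet is invisible in a hologram if it is accompanied by its twin image. The twin must in turn be hidden in the other planes, and so on. For a plane wave this chain leaves the support of the object. A curved wavefront can bend it into a closed configuration, although the light rays themselves are straight.

Several ingredients are classical. Quasimodes on stable periodic orbits are constructed in \cite{Ralston}. Our basic ring of lines is the re-entrant ray pattern of a Herriott cell \cite{HKK}, and our packets are Hermite--Gaussian beams \cite{KL}. The positive result uses a multiplier of Morawetz type \cite{Morawetz}. Exponential ill-conditioning of a linearized problem is also known for far-field data \cite{BEGM}. What is new, to our knowledge, is the trapping of twin images, a two-scale configuration that closes up in three planes at once, and a phase-only correction that makes the construction exponentially accurate.

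Section~\ref{S2} states the problems and results. Section~\ref{S3} contains the construction, and Section~\ref{S4} shows that its orders cannot be improved. Section~\ref{S5} treats wavefronts that are small in $C^3$. Section~\ref{S6} discusses the scope of the results.

\section{Imaging problems and main results}\label{S2}

\subsection{Physical model}

We use the dimensionless model of \cite{MH} in two lateral dimensions. Let $\Omega=\{x\in\R^2:|x|\le\frac12\}$, and let $L^2_\Omega$ be the space of complex $L^2$-functions that vanish outside $\Omega$. We write $\norm{\cdot}$ for the $L^2$-norm and $\hat u=\F u$ for the unitary Fourier transform. Propagation over the distance $t$ is the Fourier multiplier $\D_t$ with symbol $e^{-it|\xi|^2/(2\f)}$. For $t>0$,
\begin{equation}\label{kernel}
\D_tu(y)=\frac{\f}{2\pi it}\int e^{i\f|x-y|^2/(2t)}u(x)\,dx .
\end{equation}
An object with phase shift $\phi$ and attenuation $\mu$ has the image $h=-i\phi-\mu$. Under plane-wave illumination its hologram at distance $t$ is $F_t(h)=|\D_te^h|^2$.

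A \emph{reference wave} is a measurable function $P$ with $|P|=1$ everywhere and $P=1$ outside $\Omega$. The derivative of $h\mapsto|\D_t(Pe^h)|^2$ at $h=0$ is the real-linear operator
\begin{equation}\label{Tt}
T_th=2\Re\big(\overline{\D_tP}\;\D_t(Ph)\big).
\end{equation}
The CTF model is the case $P=1$. A \emph{wavefront} is a real function $\Phi\in C^\infty(\R^2)$ supported in $\Omega$, and it defines the reference wave $P=e^{i\f\Phi}$. In this scaling $\nabla\Phi$ is the lateral displacement of a ray at distance one.

The operator \eqref{Tt} has two interpretations. It describes a weak object in a known aberrated beam. It is also the derivative of the nonlinear map $F_t$ at the pure phase object $i\f\Phi$.

\subsection{Inverse problems}

Fix a reference wave and planes $0\le t_1<\dots<t_n=1$.

\begin{ip}[General objects, $t_1>0$]
Recover $h\in X:=L^2_\Omega$ from $T_{t_1}h,\dots,T_{t_n}h$.
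\end{ip}

\begin{ip}[Homogeneous objects, $t_1=0$]
Given $\alpha\in[0,\pi)$, recover $h\in X:=\{-ie^{-i\alpha}\varphi:\varphi\in L^2_\Omega\text{ real}\}$ from $T_{t_2}h,\dots,T_{t_n}h$.
\end{ip}

We count homogeneity as a plane because for pure phase objects ($\alpha=0$) it says precisely that $T_0h=0$. In both problems we put
\[
Th=(T_{t_j}h)_{j:\,t_j>0},\qquad C(P,\f)=\inf\{\norm{Th}:h\in X,\ \norm h=1\}.
\]
For $P=1$ and $n=2$ these are Inverse Problems 3 and 2 of \cite{MH}. The case $n=3$ means three holograms of a general object, or two holograms of a homogeneous one. As in \cite{MH}, no sign constraints are imposed.

\subsection{Stability estimates}

Our main result is the following.

\begin{theorem}[Exponential instability]\label{main}
Let $n\in\{2,3\}$, $0\le t_1<\dots<t_n=1$, $\alpha\in[0,\pi)$ and $\varepsilon>0$. There are a wavefront $\Phi$ with $\norm\Phi_{C^2}\le\varepsilon$ and constants $c,\f_0,C_k>0$ with the following property. For each $\f\ge\f_0$ there is a wavefront $\Phi_\f$, with $\norm{\Phi_\f-\Phi}_{C^k}\le C_k/\f$ for all $k$, such that $P=e^{i\f\Phi_\f}$ satisfies:
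\begin{enumerate}
\item[(i)] $\big||\D_tP|^2-1\big|\le\varepsilon$ on $\R^2$ for all $t\in[0,1]$.
\item[(ii)] There is a real subspace $V\subset X\cap L^\infty$ with $\dim V\ge c\f^2$ and
\[
\norm{Th}\le e^{-c\f}\norm h\qquad\text{for all }h\in V.
\]
\end{enumerate}
If $n=2$, one can also bound $\norm\Phi_{C^3}$ by a constant depending only on $t_1$.
\end{theorem}

The loss can be larger than from algebraic to exponential. For the planes $(0,\frac12,1)$ and $0<\alpha<\pi$, the CTFs are $\sin(s+\alpha)$ and $\sin(2s+\alpha)$ with $s=|\xi|^2/(4\f)$. They have no common zero, so $C(1,\f)$ is bounded below independently of $\f$. Nevertheless $C(P,\f)\le e^{-c\f}$.

\begin{corollary}[Nonlinear model]\label{cor}
Fix $\varepsilon>0$ and either two or three distances in $(0,1]$, the largest being $1$. There is $c>0$ such that for all large $\f$ there are images $h_+\ne h_-$ in $L^2_\Omega$ with $\norm{h_+-h_-}_\infty\le\varepsilon$ and, at each given distance $t$,
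\[
\norm{F_t(h_\pm)-1}_\infty\le\varepsilon,\qquad
\norm{F_t(h_+)-F_t(h_-)}\le e^{-c\f}\norm{h_+-h_-}.
\]
For two distances, $h_\pm$ can be chosen as pure phase objects. For three distances, they can be chosen as complex images with $\norm{h_+-h_-}\ge c\f^{-1/2}$.
\end{corollary}

A simple estimate shows that both orders in Theorem~\ref{main}(ii) are optimal.

\begin{proposition}[Bounds for arbitrary reference waves]\label{universal}
There is an absolute constant $\f_0$ such that $C(P,\f)\ge e^{-3\f/2}$ for all $\f\ge\f_0$ and every reference wave $P$. For such $\f$, every real subspace of $X$ on which $\norm{Th}\le\frac14\norm h$ has dimension at most $\frac94\f^2$.
\end{proposition}

Control of one more derivative rules out the instability.

\begin{theorem}[Algebraic stability]\label{stable}
There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $n=2$, $t_1\in[0,1)$ and $\alpha\in[0,\pi)$. Let $\mathcal B$ be a set of wavefronts that is bounded in every $C^k$ and whose elements satisfy $\norm\Phi_{C^3}\le\varepsilon_0$. Then for all large $\f$, uniformly in $\Phi\in\mathcal B$,
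\[
C(e^{i\f\Phi},\f)\asymp
\begin{cases}\f^{-1/2}&\text{if }t_1=0\text{ and }\alpha\neq0,\\ \f^{-1}&\text{otherwise.}\end{cases}
\]
\end{theorem}

Here $\asymp$ denotes two-sided bounds up to positive constants. For $\Phi=0$, the upper bound in the first case is the conjecture in \cite[\S4.5]{MH}. The lower bounds remain valid if holograms are added. By interpolation, the wavefronts of Theorem~\ref{main} for $n=2$ can be made arbitrarily small in the H\"older norm $C^s$ for any $s<3$. Hence the exponent $3$ in Theorem~\ref{stable} cannot be lowered, and smallness in $C^3$ cannot be replaced by boundedness.

Below, $c$ and $C$ are positive constants independent of $\f$ that may change from line to line. We write $O(\f^{-\infty})$ for a term that is $O(\f^{-k})$ for every $k$.

\section{Instability analysis for trapping wavefronts}\label{S3}

\subsection{Ray coordinates}

Let $\Phi$ be a wavefront with $|\nabla^2\Phi|\le\frac12$ in operator norm. Its rays are $t\mapsto Y_t(x)=x+t\nabla\Phi(x)$. For $t\in[0,1]$ the map $Y_t$ is a diffeomorphism of $\R^2$, equal to the identity outside $\Omega$. Put
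\[
J_t=\det(I+t\nabla^2\Phi),\qquad G_t=(I+t\nabla^2\Phi)^{-2},\qquad A_t=-\nabla\cdot G_t\nabla .
\]
For a Schwartz function $g$, let $z_t$ solve
\begin{equation}\label{model}
i\partial_tz_t=\tfrac1{2\f}A_tz_t,\qquad z_0=g.
\end{equation}
Part (a) of the next lemma gives Theorem~\ref{main}(i). The other parts are used in Section~\ref{S5}.

\begin{lemma}\label{rays}
Let $P=e^{i\f\Phi}$. For $t\in[0,1]$ and large $\f$, with constants depending only on finitely many $C^k$-norms of $\Phi$:
\begin{enumerate}
\item[(a)] $J_t\cdot|\D_tP|^2\circ Y_t=1+O(1/\f)$ uniformly on $\R^2$.
\item[(b)] $\norm{\Re z_t}\le C\norm{T_tg}+C\f^{-2}\norm{\nabla g}$ and $\norm{T_tg}\le C\norm{\Re z_t}+C\f^{-2}\norm{\nabla g}$.
\item[(c)] $\norm{\nabla z_t}\asymp\norm{\nabla g}$ and $\norm{z_t}_{H^2}\le C\norm g_{H^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $S_t$ by $S_t\circ Y_t=\Phi+\frac t2|\nabla\Phi|^2$. Then
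\[
\partial_tS+\tfrac12|\nabla S|^2=0,\qquad \partial_tY=\nabla S\circ Y,\qquad \partial_tJ=J\cdot\Delta S\circ Y,
\]
and the pullback of $\Delta$ under $Y_t$ is $J_t^{-1}\nabla\cdot J_tG_t\nabla$. Hence the unitary map $U_tu=J_t^{1/2}(e^{-i\f S_t}u)\circ Y_t$ turns the equation $i\partial_tu=-\frac1{2\f}\Delta u$ into
\begin{equation}\label{conj}
i\partial_tu=\tfrac1{2\f}(A_t+W_t)u,\qquad W_t=J_t^{-1/2}\nabla\cdot G_t\nabla J_t^{1/2}\in C_c^\infty .
\end{equation}
The propagator $U_t\D_{t-s}U_s^{-1}$ of \eqref{conj} preserves the Schwartz space. By Duhamel's formula, so does that of \eqref{model}.

Let $H_t$ be $A_t$ or $A_t+W_t$, and suppose that $i\partial_tu=\frac1{2\f}H_tu+r$. Then $H_t^ku$ solves the same equation with source $H_t^kr+i(\partial_tH_t^k)u$. Self-adjointness, ellipticity and Gronwall's inequality give, uniformly in $\f$,
\begin{equation}\label{energy}
\norm{u_t}_{H^{2k}}\le C_k\big(\norm{u_0}_{H^{2k}}+\sup\nolimits_s\norm{r_s}_{H^{2k}}\big).
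\end{equation}
This proves the second claim in (c). The first follows from $\frac d{dt}\langle A_tz_t,z_t\rangle=\langle(\partial_tA_t)z_t,z_t\rangle$ and Gronwall's inequality.

Let $p_t=U_t\D_tP$. The Schwartz function $p_t-1$ vanishes at $t=0$ and solves \eqref{conj} with source $W_t/(2\f)$. By \eqref{energy} and the Sobolev embedding, $\norm{p_t-1}_{C^1}\le C/\f$. Since $|p_t|^2=J_t\cdot|\D_tP|^2\circ Y_t$, we obtain (a).

The product $p_tz_t$ solves \eqref{conj} with source $\f^{-1}G_t\nabla p_t\cdot\nabla z_t$. Therefore
\[
\norm{U_t\D_t(Pg)-p_tz_t}\le C\f^{-2}\norm{\nabla g}.
\]
Now (b) follows from $(T_tg)\circ Y_t=2J_t^{-1}\Re\big(\overline{p_t}\,U_t\D_t(Pg)\big)$ and $|p_t|^2=1+O(1/\f)$.
\end{proof}

\subsection{Principal approach}

By \eqref{Tt}, the perturbation $w=Ph$ is invisible at distance $t$ if $\D_tw$ is a real function times $i\D_tP$. Consider two beams that cross in this plane, with directions $\xi^+$ and $\xi^-$ and complex conjugate envelopes. Their sum is a real standing wave times a wave with direction $\frac12(\xi^++\xi^-)$. The pair is therefore invisible if the ray of $P$ through the crossing point has this mean direction, and if $P$ has the right curvature and phase there.

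Accordingly, we look for a finite set of lines that meet in pairs in each plane $t_j$. We then construct a wavefront whose rays include the mean lines of all pairs. This would give contrast $O(\f^{-\infty})$. To reach $e^{-c\f}$, we also have to cancel the light that the non-analytic parts of the wavefront diffract into the crossing points.

\subsection{Closed systems of lines}\label{S3.3}

Identify $\R^2$ with $\mathbb C$. For real $b$ with $|b|\le\frac14$ and $\gamma>0$, put
\[
\lambda(t)=1+(b+i\gamma)t,\qquad \vartheta(t)=\arg\lambda(t),\qquad\vartheta_j=\vartheta(t_j).
\]

\begin{lemma}\label{angles}
Let $0<\delta\le\frac14$. There are integers $0=k_1<\dots<k_n$ such that for all large $N\in\mathbb N$ one can find $|b|\le\delta$ and $\gamma\asymp1/N$ with
\begin{equation}\label{gouy}
\vartheta_j=\vartheta_1+\pi k_j/N,\qquad j=1,\dots,n.
\end{equation}
If $n=2$, one can take $k_2=1$ and $b=0$. If $n=3$, the parities of $k_2$ and $k_3$ can be prescribed.
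\end{lemma}

\begin{proof}
Write $\gamma=g/N$. Then $N(\vartheta_j-\vartheta_1)$ is a smooth function of $(b,g,1/N)$. Its value at $1/N=0$ is $g\,u_j(b)$, where
\[
u_j(b)=\frac{t_j-t_1}{(1+bt_1)(1+bt_j)} .
\]
For $n=2$, set $b=0$ and apply the implicit function theorem at $g=\pi/u_2(0)$.

For $n=3$, the ratio $u_2/u_3$ takes values in $(0,1)$ and has positive derivative. Fractions whose numerator and denominator have prescribed parities are dense. So we can choose $k_2$, $k_3$ and $|b_0|<\delta$ with $u_2(b_0)/u_3(b_0)=k_2/k_3$. The map $(b,g)\mapsto(gu_2(b),gu_3(b))$ then takes the value $(\pi k_2,\pi k_3)$ at a point $(b_0,g_0)$ with $g_0>0$, and its Jacobian there is nonzero. The implicit function theorem applies again.
\end{proof}

Given \eqref{gouy}, define a \emph{ring} of $2N$ lines by
\[
\ell^+_s(t)=e^{2\pi is/N}e^{-i\vartheta_1}\lambda(t),\qquad
\ell^-_s(t)=e^{2\pi is/N}e^{i\vartheta_1}\overline{\lambda(t)},\qquad s\in\Z_N .
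\]
With $l=2s+k_j\in\Z_{2N}$ we have
\begin{equation}\label{pair}
\ell_s^+(t)=e^{i\pi l/N}e^{-i\vartheta_j}\lambda(t),\qquad
\ell^-_{s+k_j}(t)=e^{i\pi l/N}\,\overline{e^{-i\vartheta_j}\lambda(t)} .
\end{equation}
These two lines meet at $t=t_j$, because $e^{-i\vartheta_j}\lambda(t_j)$ is real. Their mean is $e^{i\pi l/N}$ times
\begin{equation}\label{mean}
\Re\big(e^{-i\vartheta_j}\lambda(t)\big)=\cos\vartheta_j\,(1+\kappa_jt),\qquad \kappa_j:=b+\gamma\tan\vartheta_j .
\end{equation}
Note that $\cos\vartheta_j=1+O(N^{-2})$ and $\kappa_j=b+O(N^{-2})$. The logarithmic derivative of \eqref{mean} at $t_j$ gives
\begin{equation}\label{curv}
\frac{\kappa_j}{1+\kappa_jt_j}=\Re\frac{b+i\gamma}{\lambda(t_j)} .
\end{equation}

For $n=2$ we use a single ring with $k_2=1$ and $b=0$, scaled by $\frac14$. For $n=3$ one ring is not enough. Two of the $k_j$ have the same parity, so the corresponding mean lines lie almost on top of each other but have different directions. We separate them with a second, much smaller ring.

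Let the first ring have $k_2$ odd and $k_3$ even. Take a second ring, with data marked by primes, that has $k_3'$ odd. Set $N=(N')^2$ and $r=1/(20N)$, and use the lines
\[
\ell^\pm_{s,s'}=\tfrac14\ell_s^\pm+r\,\ell'^{\,\pm}_{s'},\qquad (s,s')\in\Z_N\times\Z_{N'} .
\]
In the plane $t_j$ these lines meet in the pairs $\ell^+_{s,s'}$, $\ell^-_{s+k_j,\,s'+k'_j}$. We call $\nu=(j,s,s')$ a \emph{crossing} and write $m_\nu$ for the mean of its two lines. We also put
\[
t_\nu=t_j,\qquad x_\nu=m_\nu(0),\qquad y_\nu=m_\nu(t_\nu).
\]
For $n=2$ the same notation is used with all primed terms omitted.

\begin{proposition}\label{front}
Let $0<\varepsilon\le\frac18$. If $\delta$ is small and then $N$ is large, the following holds. The lines are pairwise distinct, and so are the points $x_\nu$. There is a wavefront $\Phi$ with compact support in $B(0,0.45)$ and $\norm\Phi_{C^2}<\varepsilon$ that agrees near each $x_\nu$, $\nu=(j,s,s')$, with a polynomial
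\begin{equation}\label{Q}
Q_\nu(x)=\mathrm{const}+\dot m_\nu\cdot(x-x_\nu)+\tfrac12\kappa_j|x-x_\nu|^2 .
\end{equation}
If $n=2$, then $\norm\Phi_{C^3}$ is bounded in terms of $t_1$ alone.
\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty(B(0,\frac12))$ with $\chi=1$ on $B(0,\frac14)$. If the points $q$ have mutual distances at least $d\le1$, then
\begin{equation}\label{bumps}
\Big\|\sum_q\chi\Big(\frac{x-q}d\Big)\Big(v_q\cdot(x-q)+\frac{a_q}2|x-q|^2\Big)\Big\|_{C^k}
\le C_k\max_q\big(|v_q|d^{1-k}+|a_q|d^{2-k}\big).
\end{equation}
The points $q_l=\frac14e^{i\pi l/N}$, $l\in\Z_{2N}$, have mutual distances at least $1/(2N)$.

Let $n=2$. The map $\nu\mapsto l=2s+k_j$ is injective. By \eqref{mean}, $x_\nu=q_l+O(N^{-2})$, and $\dot m_\nu$ and $\kappa_j$ are $O(N^{-2})$. Let $\Phi$ be the sum in \eqref{bumps} over the points $x_\nu$, with $v=\dot m_\nu$, $a=\kappa_j$ and $d=1/(4N)$. Then $\norm\Phi_{C^k}=O(N^{k-3})$, as required.

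Let $n=3$, and put $l=2s+k_j$ and $l'=2s'+k_j'$. The parities of $(l,l')$ determine $j$, so $\nu\mapsto(l,l')$ is injective. Since $r(N')^{-2}=O(N^{-2})$, formula \eqref{mean} gives
\begin{equation}\label{mnu}
m_\nu(t)=q_l(1+bt)+re^{i\pi l'/N'}(1+b't)+O(N^{-2}),
\end{equation}
where the error bound applies to both coefficients. Hence for large $N$ the points $x_\nu$ have mutual distances at least $d:=r/N'\asymp N^{-3/2}$.

We build $\Phi$ in three steps. Start with $\frac b2|x|^2$ times a fixed cutoff that equals one on $B(0,0.4)$ and has compact support in $B(0,0.45)$. Next add $\sum_l\chi\big(2N(x-q_l)\big)\frac{b'-b}2|x-q_l|^2$. The result $\Phi_1$ has $C^2$-norm at most $C\delta$ with an absolute constant $C$, and
\[
\nabla\Phi_1(x)=bq_l+b'(x-q_l)\qquad\text{on }B(q_l,\tfrac52r)\supset B(x_\nu,d).
\]
By \eqref{mnu}, $v_\nu:=\dot m_\nu-\nabla\Phi_1(x_\nu)=O(N^{-2})$. Finally add the sum in \eqref{bumps} over the points $x_\nu$, with $v=v_\nu$ and $a=\kappa_j-b'$. This achieves \eqref{Q}, and $\norm\Phi_{C^2}\le C\delta+O(N^{-1/2})$ with an absolute constant $C$.

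It remains to show that the lines are distinct. In both cases $m_\nu(t)=Y_t(x_\nu)$, and $Y_t$ is injective. So different crossings in the same plane occur at different points. By \eqref{pair}, the directions of the two lines of a crossing differ by a vector of length $\gamma/(2|\lambda(t_j)|)+O(r\gamma')$. This is positive for large $N$.
\end{proof}

From now on the lines are fixed, and constants may depend on them.

\subsection{Removal of stray light}

For crossings with $t_\nu>0$, put
\[
\psi_\nu(x)=\frac{|x-y_\nu|^2}{2t_\nu}+\Phi(x),\qquad
\psi^0_\nu(x)=\frac{|x-y_\nu|^2}{2t_\nu}+Q_\nu(x).
\]
Both functions have Hessian at least $\frac12I$ and the critical point $x_\nu$. Let $\Psi$ be the set of all sums $\psi_\nu+\psi_{\nu'}$, together with the differences $\psi_\nu-\psi_{\nu'}$ for $\nu\ne\nu'$. A sum is strictly convex. The gradient of a difference has the form $ax-v$ with $a\in\R$ and $(a,v)\neq(0,0)$. So each element of $\Psi$ has at most one critical point. Let $Z$ be the finite set of these points and of all the $x_\nu$.

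Using cutoffs, we replace $\Phi$ near each point of $Z$ by its Taylor polynomial of degree three. If the cutoffs have small enough support, the change is arbitrarily small in $C^3$. It preserves $\nabla\Phi$ on $Z$, and hence $Z$ itself, as well as the conclusions of Proposition~\ref{front}. We may therefore assume that $\Phi$ is a polynomial near each point of $Z$.

Choose real $\chi_\nu\in C_c^\infty(B(0,0.45))$ equal to one near $x_\nu$ and to zero near the other points of $Z$. For arbitrary $\beta_\nu\in[0,2\pi]$, put
\[
B=\sum_\nu\beta_\nu\chi_\nu,\qquad P_*=e^{i\f\Phi+iB},\qquad P_\nu=e^{i\f Q_\nu+i\beta_\nu}.
\]

\begin{proposition}\label{stray}
There are $\rho_1,c>0$ with the following property. For large $\f$ and all $(\beta_\nu)$ there is a real $\tilde\omega\in C_c^\infty(B(0,\frac12))$, of size $O(\f^{-\infty})$ in every $C^k$, such that $P=P_*e^{i\tilde\omega}$ satisfies
\begin{equation}\label{clean}
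|\D_{t_\nu}P-\D_{t_\nu}P_\nu|\le Ce^{-c\f}\qquad\text{on }B(y_\nu,\rho_1),\text{ for every crossing }\nu.
\end{equation}
All bounds are uniform in $(\beta_\nu)$.
\end{proposition}

The proof uses a standard fact about Gaussian-windowed integrals, cf.\ \cite{Martinez}.

\begin{lemma}\label{fbi}
Let $\psi$ be real and smooth, $A\in\{1,e^{iB},e^{2iB}\}$ and $a>0$. Let $(x,\xi)$ range over a compact set on which $\nabla\psi(x)\ne\xi$. Then
\[
I_a(x,\xi):=\int e^{i\f(\psi(y)-\xi\cdot y)-a\f|y-x|^2}A(y)\,dy=O(\f^{-\infty}).
\]
If $\psi$ is a polynomial and $B$ is constant near each such $x$, then $I_a(x,\xi)=O(e^{-c\f})$. Both bounds are uniform in $x$, $\xi$ and $(\beta_\nu)$.
\end{lemma}

\begin{proof}
Let $e$ be the unit vector along $\nabla\psi(x)-\xi$. On a small disc about $x$ we have $e\cdot(\nabla\psi(y)-\xi)\ge c_0>0$, and the exterior of the disc contributes $O(e^{-c\f})$. Localize smoothly to the disc and integrate by parts along $e$. Each step gains $\f^{-1}$ and loses at most $\f^{1/2}$ from the Gaussian. This proves the first bound.

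In the polynomial case, shift the contour to $y+is\eta(y)e$. Here $0\le\eta\le1$ is a cutoff in the disc that equals one near $x$, and $s>0$ is small and fixed. The real part of the exponent becomes at most
\[
\f\big(-c_0s\eta+Cs^2\eta^2-a|y-x|^2\big)\le-\f\big(c+\tfrac a2|y-x|^2\big).
\]
This proves the second bound. Uniformity follows from compactness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stray}]
Choose $\rho_0>0$ such that $\Phi$ is a polynomial and each $\chi_\nu$ is constant on every disc $B(z,2\rho_0)$, $z\in Z$. Then $P_*=P_\nu$ on $B(x_\nu,2\rho_0)$. Put
\[
K=\overline{B(0,0.45)}\setminus\bigcup_{z\in Z}B(z,\rho_0),\qquad K_s=\{x:\operatorname{dist}(x,K)\le s\}.
\]
Outside $K$, the function $\Phi$ is locally a polynomial and $B$ is locally constant. Fix $\rho>0$ such that $3\rho<\min(\rho_0/2,\,0.05)$ and
\begin{equation}\label{nonres}
|\nabla\psi|\ge3\rho\quad\text{on }K_{3\rho}\text{ for all }\psi\in\Psi.
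\end{equation}
Let $U=K_\rho$ and $d(x)=\operatorname{dist}(x,U)$. In Steps 1--4, the indices $\nu,\nu'$ run over the crossings in planes $t_j>0$.

\emph{Step 1: the ansatz.}
Take an even $\Theta\in C_c^\infty(B(0,\rho))$ with $0\le\Theta\le1$ and $\Theta=1$ on $B(0,\rho/2)$. Let $L$ be convolution with the real kernel
\[
e^{-\f|x|^2/2}\cdot\Big(\frac\f{2\pi}\Big)^2\int e^{i\f x\cdot\xi}\Theta(\xi)\,d\xi .
\]
Its Fourier multiplier at the frequency $\f\xi$ is $\frac\f{2\pi}\int e^{-\f|\xi-\xi'|^2/2}\Theta(\xi')\,d\xi'$. For $|\xi|\le\rho/4$ this equals $1+O(e^{-c\f})$.

Let $\mathcal X$ be the Banach space of tuples $a=(a_\nu)$ of measurable complex functions with finite norm
\[
\norm a_{\mathcal X}=\max_\nu\sup_xe^{\f d(x)^2/2}|a_\nu(x)|.
\]
The second factor of the kernel has an $L^1$-norm independent of $\f$, and $|x-x'|^2+d(x')^2\ge\frac12d(x)^2$. Therefore
\begin{equation}\label{La}
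|La_\nu(x)|\le Ce^{-\f d(x)^2/4}\norm a_{\mathcal X}.
\end{equation}
Put $E_\nu=e^{i\f\psi_\nu+iB}$ and $E^0_\nu=e^{i\f\psi^0_\nu+i\beta_\nu}$, and define a real function $\omega=\omega(a)$ by
\[
i\omega=\sum_\nu\big(E_\nu L\overline{a_\nu}-\overline{E_\nu}La_\nu\big).
\]
Then
\begin{equation}\label{split}
E_\nu e^{i\omega}-E_\nu^0=S_\nu(a)-La_\nu+R_\nu(a),
\end{equation}
where
\begin{align*}
S_\nu(a)&=E_\nu-E_\nu^0+\sum_{\nu'}E_\nu E_{\nu'}L\overline{a_{\nu'}}-\sum_{\nu'\ne\nu}E_\nu\overline{E_{\nu'}}La_{\nu'},\\
R_\nu(a)&=E_\nu(e^{i\omega}-1-i\omega).
\end{align*}
The filter halves the exponent of the weight in \eqref{La}, but the quadratic remainder restores it. Indeed, $s\mapsto e^{is}-1-is$ has derivative of modulus at most $|s|$, so
\begin{equation}\label{R}
\norm{R(a)-R(\tilde a)}_{\mathcal X}\le C(\norm a_{\mathcal X}+\norm{\tilde a}_{\mathcal X})\norm{a-\tilde a}_{\mathcal X},\qquad R(0)=0.
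\end{equation}

\emph{Step 2: the terms in $S_\nu$.}
We claim that
\begin{equation}\label{S}
\norm{LS_\nu(a)}_{L^\infty(U)}=O(\f^{-\infty})(1+\norm a_{\mathcal X}),\qquad
\norm{LS_\nu(a)}_{L^1(\R^2\setminus U)}\le Ce^{-c\f}(1+\norm a_{\mathcal X}).
\end{equation}

Consider first $L(E_\nu-E_\nu^0)(x)$, in three regions.
\begin{itemize}
\item For $|x-x_\nu|\le\rho_0$ it is $O(e^{-c\f})$, because $E_\nu=E_\nu^0$ on $B(x_\nu,2\rho_0)$.
\item For the other $x$ with $|x|\le1$, convexity gives $|\nabla\psi_\nu(x)|,|\nabla\psi_\nu^0(x)|\ge\rho_0/2>3\rho$. Each of $LE_\nu(x)$ and $LE_\nu^0(x)$ is bounded by $C\f^2\sup_{|\xi|\le\rho}|I_{1/2}(x,\xi)|$ for the corresponding phase. By Lemma~\ref{fbi} this is $O(\f^{-\infty})$, and it is $O(e^{-c\f})$ if $x\notin U$.
\item For $|x|>1$, replacing $E_\nu$ by $e^{i\f|x-y_\nu|^2/(2t_\nu)}$ causes an error $O(e^{-\f|x|^2/8})$. Both phases then have the form $\psi=\frac\tau2|x-q|^2+\mathrm{const}$ with $\tau\ge\frac12$ and $q\in\Omega$. For such a phase and $|\xi|\le\rho$,
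\[
|I_{1/2}(x,\xi)|=\frac{2\pi}{\f\sqrt{1+\tau^2}}\exp\Big(-\frac{\f|\nabla\psi(x)-\xi|^2}{2(1+\tau^2)}\Big)=O(e^{-c\f|x|^2}).
\]
\end{itemize}

The other terms of $LS_\nu(a)$ have the form $\pm L(e^{i\f\psi}A\,Lu)$, with $\psi\in\Psi$, $A\in\{1,e^{2iB}\}$, and $u=a_{\nu'}$ or $\overline{a_{\nu'}}$. With $\bar x=\frac12(x+x')$ we have $|x-y|^2+|y-x'|^2=\frac12|x-x'|^2+2|y-\bar x|^2$. Hence
\[
|L(e^{i\f\psi}A\,Lu)(x)|\le C\f^4\norm a_{\mathcal X}\int e^{-\f|x-x'|^2/4-\f d(x')^2/2}\sup_{|\xi|\le2\rho}|I_1(\bar x,\xi)|\,dx'.
\]
The region where $|x-x'|>\rho$ or $d(x')>\rho$ contributes $O(e^{-c\f})\norm a_{\mathcal X}$, both in $L^\infty$ and in $L^1$. In the remaining region, $x$ and $\bar x$ lie in $K_{3\rho}$. There $I_1=O(\f^{-\infty})$ by \eqref{nonres} and Lemma~\ref{fbi}. If in addition $x\notin U$, then $\operatorname{dist}(\bar x,K)\ge\rho/2$, and so $I_1=O(e^{-c\f})$. This proves \eqref{S}.

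\emph{Step 3: the fixed point.}
Consider the equation
\begin{equation}\label{fix}
a_\nu=\mathbf 1_ULS_\nu(a)+R_\nu(a).
\end{equation}
The first term on the right is real-affine in $a$. By \eqref{S}, its constant part and its linear part have norm $O(\f^{-\infty})$. Together with \eqref{R}, this shows that for large $\f$ the right-hand side is a contraction of the ball $\norm a_{\mathcal X}\le1/\f$. Its fixed point satisfies $\norm a_{\mathcal X}\le O(\f^{-\infty})+C\norm a_{\mathcal X}/\f$. Thus $\norm a_{\mathcal X}=O(\f^{-\infty})$.

\emph{Step 4: the propagated field.}
By \eqref{split} and \eqref{fix},
\[
E_\nu e^{i\omega}-E_\nu^0=(I-L)\big(S_\nu(a)+a_\nu\big)+\mathbf 1_{\R^2\setminus U}LS_\nu(a).
\]
The function $S_\nu(a)+a_\nu$ is a sum of two nondegenerate quadratic chirps and a function of bounded $L^1$-norm. Its Fourier transform is therefore uniformly bounded. The estimate for the multiplier of $L$ and the second bound in \eqref{S} give
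\[
\F(E_\nu e^{i\omega}-E_\nu^0)(\xi)=O(e^{-c\f})\qquad\text{for }|\xi|\le\f\rho/4 .
\]
By \eqref{kernel},
\[
|\D_{t_\nu}(P_*e^{i\omega}-P_\nu)(y)|=\frac\f{t_\nu}\Big|\F(E_\nu e^{i\omega}-E_\nu^0)\Big(\frac{\f(y-y_\nu)}{t_\nu}\Big)\Big|,
\]
and this is $O(e^{-c\f})$ for $|y-y_\nu|\le t_\nu\rho/4$.

\emph{Step 5: truncation.}
Let $\tilde\omega$ be $\omega$ times a fixed smooth cutoff that equals one on $K_{2\rho}$ and is supported in $K_{3\rho}$. By \eqref{La}, $\norm{e^{i\omega}-e^{i\tilde\omega}}_{L^1}=O(e^{-c\f})$. With \eqref{kernel} and Step 4, this proves \eqref{clean} for $t_\nu>0$. For $t_\nu=0$ we have $P=P_\nu$ on $B(x_\nu,\rho_0/2)$, because this disc does not meet $K_{3\rho}$. Finally, each derivative of $\tilde\omega$ costs at most a factor $C\f$. So all derivatives are $O(\f^{-\infty})$.
\end{proof}

\subsection{Construction of the unstable modes}

We now place a beam on each line. Let $b$, $\gamma$, $\lambda$ and $\vartheta$ be the data of the first ring, and put
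\[
\N=\tfrac12\big(-(\f\gamma)^{-1}\Delta+\f\gamma|x|^2\big)-1 .
\]
This operator commutes with complex conjugation and has the eigenvalues $0,1,2,\dots$. The propagation law for Hermite--Gaussian beams \cite{KL} reads
\begin{equation}\label{HG}
u_t[v](x):=\D_t\big(e^{i\f b|\cdot|^2/2}v\big)(x)
=\frac1{\lambda(t)}\exp\Big(\frac{i\f}2\,\Re\frac{b+i\gamma}{\lambda(t)}\,|x|^2\Big)\big(e^{-i\vartheta(t)\N}v\big)\Big(\frac x{|\lambda(t)|}\Big).
\end{equation}
For a line $\ell$ with direction $\xi$, Galilean invariance shows that
\begin{equation}\label{beam}
u_t[\ell,v](x):=e^{i\f(\xi\cdot x-t|\xi|^2/2)}\,u_t[v](x-\ell(t))
\end{equation}
satisfies $u_t[\ell,v]=\D_tu_0[\ell,v]$.

\begin{lemma}\label{hermite}
Let $\rho_2>0$ and $M=\lfloor\f\gamma\rho_2^2/(8e^2)\rfloor$. Let $\mathcal H$ be the complex span of the eigenfunctions of $\N$ with eigenvalue at most $M$. Then every $v\in\mathcal H$ satisfies
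\[
\norm v_{L^2(|x|\ge\rho_2)}+\norm{\hat v}_{L^2(|\xi|\ge\f\gamma\rho_2)}\le4e^{-M}\norm v.
\]
\end{lemma}

\begin{proof}
Write multiplication by $X_i=\sqrt{\f\gamma}\,x_i$ in terms of ladder operators. On the span of the eigenfunctions with eigenvalue at most $k$, it has norm at most $\sqrt{2(k+1)}$, and it raises $k$ by at most one. Hence $\norm{X_i^Mv}\le(2\sqrt M)^M\norm v$. So $v$ has norm at most $e^{-M}\norm v$ on $\{|X_i|\ge2e\sqrt M\}$. These two sets, $i=1,2$, cover $\{|x|\ge\rho_2\}$. The same argument applies to $\hat v$ with $X_i=\xi_i/\sqrt{\f\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a small $\rho_2>0$. For $v\in\mathcal H$, define
\[
v_s^+=e^{i(\vartheta_1-2\pi s/N)\N}v,\qquad v_s^-=e^{i(\vartheta_1+2\pi s/N)\N}\overline v,\qquad
w=\sum_{\pm,s,s'}u_0[\ell^\pm_{s,s'},v_s^\pm].
\]
This is well defined for $s\in\Z_N$ because $\N$ has integer spectrum.

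Up to the common factor $e^{i\f b|x|^2/2}$, the beam on a line $\ell$ is an element of $\mathcal H$ of norm $\norm v$, shifted by $\ell(0)$ in space and by $\f(\dot\ell-b\ell(0))$ in frequency. Distinct lines give distinct shifts. If $\rho_2$ is small, Lemma~\ref{hermite} shows that the inner product of two different beams is $O(e^{-c\f})\norm v^2$. There are more than four beams, so $\norm w\ge2\norm v$ for large $\f$.

Consider a crossing $\nu=(j,s,s')$, and put $\tilde v=e^{-i\pi(2s+k_j)\N/N}v$. By \eqref{gouy},
\[
e^{-i\vartheta_j\N}v_s^+=\tilde v,\qquad e^{-i\vartheta_j\N}v^-_{s+k_j}=\overline{\tilde v}.
\]
Write the directions of the two lines as $\dot m_\nu\pm\zeta$. By \eqref{curv}, \eqref{HG} and \eqref{beam}, the sum $w_\nu$ of the two beams in the plane $t_j$ is
\[
w_\nu(x)=c_\nu\exp\Big(i\f\Big(\dot m_\nu\cdot x+\frac{\kappa_j|x-y_\nu|^2}{2(1+\kappa_jt_j)}\Big)\Big)\;
\Re\Big(e^{i\f\zeta\cdot(x-t_j\dot m_\nu)}\,\tilde v\Big(\frac{x-y_\nu}{|\lambda(t_j)|}\Big)\Big).
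\]
The constant $c_\nu$ has modulus $2/|\lambda(t_j)|$ and does not depend on $v$. By \eqref{Q}, $\D_{t_j}e^{i\f Q_\nu}$ equals the exponential factor in this formula times a constant of modulus $(1+\kappa_jt_j)^{-1}$. We can therefore choose $\beta_\nu$, independently of $v$, such that
\begin{equation}\label{real}
w_\nu=-ie^{-i\alpha_\nu}\varphi_\nu\,\D_{t_\nu}P_\nu\qquad\text{with $\varphi_\nu$ real.}
\end{equation}
Here $\alpha_\nu=\alpha$ if $t_\nu=0$, and $\alpha_\nu=0$ otherwise.

Let $P$ be given by Proposition~\ref{stray} for these $\beta_\nu$. Then $P=e^{i\f\Phi_\f}$ with $\Phi_\f=\Phi+(B+\tilde\omega)/\f$, and $\norm{\Phi_\f-\Phi}_{C^k}\le C_k/\f$. If $\norm\Phi_{C^2}$ was chosen small enough, Lemma~\ref{rays}(a) applied to $\Phi_\f$ gives (i).

Every line belongs to exactly one crossing in each plane, so $\D_{t_j}w=\sum_{t_\nu=t_j}w_\nu$. For $\rho_2\le\rho_1/2$, Lemma~\ref{hermite} shows that $w_\nu$ has norm $O(e^{-c\f})\norm v$ outside $B(y_\nu,\rho_1)$. Likewise $w$ has norm $O(e^{-c\f})\norm v$ outside $\Omega$, since all lines start in $B(0,0.3)$. We may assume $\rho_1\le0.1$. Define
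\[
h=\mathbf 1_\Omega\overline Pw\quad\text{if }t_1>0,\qquad\qquad
h=-ie^{-i\alpha}\sum_{t_\nu=0}\mathbf 1_{B(x_\nu,\rho_1)}\varphi_\nu\quad\text{if }t_1=0.
\]
In both cases $h\in X\cap L^\infty$ and $\norm{Ph-w}\le Ce^{-c\f}\norm v$. In the second case this uses \eqref{clean} and \eqref{real}. In particular $\norm h\ge\norm v$ for large $\f$.

Let $t_j>0$. By \eqref{real}, $\Re(\overline{\D_{t_j}P_\nu}\,w_\nu)=0$ for every crossing in this plane. Therefore
\[
T_{t_j}h=2\Re\big(\overline{\D_{t_j}P}\;\D_{t_j}(Ph-w)\big)+2\sum_{t_\nu=t_j}\Re\Big(\overline{(\D_{t_j}P-\D_{t_j}P_\nu)}\;w_\nu\Big).
\]
The first term has norm $O(e^{-c\f})\norm v$ by (i). In each summand, the first factor is bounded, and it is exponentially small on $B(y_\nu,\rho_1)$ by \eqref{clean}. Outside that disc $w_\nu$ is exponentially small. Hence $\norm{Th}\le Ce^{-c\f}\norm h$.

The map $v\mapsto h$ is real-linear and injective. Its range $V$ has real dimension $(M+1)(M+2)\ge c\f^2$. Decreasing $c$ absorbs the constant $C$ and proves (ii). The $C^3$-bound for $n=2$ is contained in Proposition~\ref{front}.
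\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We apply Theorem~\ref{main} with $\varepsilon/2$ in place of $\varepsilon$.

For two distances, add the plane $t_1=0$ with $\alpha=0$. Take $0\ne h\in V$ and $h_\pm=i\f\Phi_\f\pm sh$. As $s\to0$, the quotient $(F_t(h_+)-F_t(h_-))/(2s)$ tends to $T_th$ in $L^2$, and $F_t(h_\pm)$ tends to $|\D_tP|^2$ uniformly. Any small enough $s>0$ gives the claim, with a smaller $c$.

For three distances, let $h\in V$ correspond to $v=e^{-\f\gamma|x|^2/2}$. Then $\norm h\ge c\f^{-1/2}$. By \eqref{HG} and \eqref{kernel}, the functions $h$ and $\D_{t_j}(Ph)$ are bounded independently of $\f$. Put $h_\pm=i\f\Phi_\f+\log(1\pm sh)$ with a small $s>0$ that does not depend on $\f$. Then $|h_+-h_-|\asymp s|h|$, and $F_t(h_+)-F_t(h_-)=2sT_th$ holds exactly. The claim follows.
\end{proof}

\section{Stability analysis for arbitrary reference waves}\label{S4}

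It is a classical observation in holography that the self-interference of a compactly supported wave is band-limited, cf.\ \cite{LU}. The high frequencies of the data therefore do not depend on the reference wave.

\begin{lemma}\label{high}
For every reference wave $P$, all $\f\ge1$ and all $h\in L^2_\Omega$, the function $w=Ph$ satisfies
\[
\norm{\hat w}^2_{L^2(|\xi|>3\f)}\le\norm{T_1h}^2+C\f e^{-25\f/8}\norm h^2
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By \eqref{kernel}, $\overline{\D_1(P-1)}\,\D_1w$ is a superposition of the waves $e^{i\f(x-x')\cdot y}$ with $x,x'\in\Omega$. Its spectrum thus lies in $|\xi|\le\f$. So for $|\xi|>\f$ the transform $\F(T_1h)$ agrees with $g:=\F(2\Re\D_1w)$. We have
\[
|g(\xi)|^2=|\hat w(\xi)|^2+|\hat w(-\xi)|^2+2\Re\big(e^{-i|\xi|^2/\f}\hat w(\xi)\hat w(-\xi)\big).
\]
Let $\sigma(\xi)=(\pi\f)^{-1}\int_{|\eta|>3\f}e^{-|\xi-\eta|^2/\f}\,d\eta$. Then $0\le\sigma\le1$, $\sigma\le e^{-4\f}$ for $|\xi|\le\f$, and $\sigma\ge\frac12$ for $|\xi|\ge3\f$. Integrating the identity against $\sigma$ gives
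\[
\norm{\hat w}^2_{L^2(|\xi|>3\f)}\le\norm{T_1h}^2+4e^{-4\f}\norm h^2+2\Big|\int\sigma(\xi)e^{-i|\xi|^2/\f}\hat w(\xi)\hat w(-\xi)\,d\xi\Big|.
\]
Insert the definitions of $\sigma$ and $\hat w$, and evaluate the Gaussian integral in $\xi$. The last term is then at most
\[
C\int_\Omega\int_\Omega|w(x)w(x')|\int_{|\eta|>3\f}\exp\Big(-\frac\f8\Big|\frac{2\eta}\f+x-x'\Big|^2\Big)\,d\eta\,dx\,dx'.
\]
Since $|2\eta/\f+x-x'|\ge5$, this is at most $C\f e^{-25\f/8}\norm h^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{universal}]
As in \cite{MH}, we use the theory of prolate spheroidal wave functions. A function supported in $[-\frac12,\frac12]$ has at least the fraction $1-\lambda_0(a/2)$ of its spectral energy outside $[-a,a]$, where $1-\lambda_0(s)\sim4\sqrt{\pi s}\,e^{-2s}$ as $s\to\infty$ \cite{Fuchs}. Apply this in the first coordinate with $a=3\f$. For large $\f$ we get $\norm{\hat w}^2_{L^2(|\xi|>3\f)}\ge2e^{-3\f}\norm h^2$. Since $25/8>3$, Lemma~\ref{high} gives the first claim.

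If $\norm{Th}\le\frac14\norm h$, the lemma shows that at least half of the energy of $\hat w$ lies in $|\xi|\le3\f$. The compression to $L^2_\Omega$ of the projection onto these frequencies has trace $(2\pi)^{-2}|\Omega|\cdot9\pi\f^2=\frac9{16}\f^2$. As a real-linear operator it has trace $\frac98\f^2$. Summing over an orthonormal basis of the subspace gives the second claim.
\end{proof}

\section{Stability analysis for non-trapping wavefronts}\label{S5}

In this section $n=2$ and $P=e^{i\f\Phi}$ with $\Phi\in\mathcal B$. We choose $\varepsilon_0$ so small that $|\nabla\Phi|\le\frac12$, $|\nabla^2\Phi|\le\frac12$ and
\begin{equation}\label{nontrap}
2G_t-(x\cdot\nabla)G_t\ge I\qquad\text{on }\R^2,\text{ for all }t\in[0,1].
\end{equation}
This non-trapping condition is the only place where smallness of the third derivatives is used.

\subsection{A virial estimate}

Let $\Lambda=x\cdot\nabla+1$. This operator is real and antisymmetric. For a solution of \eqref{model}, put
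\[
\mathcal M(t)=\Im\int\overline{z_t}\,\Lambda z_t\,dx=2\int\Re z_t\;\Lambda\,\Im z_t\,dx .
\]
The quantity $\mathcal M$ is small in every plane where the contrast is small. The next lemma shows that it increases between the planes.

\begin{lemma}\label{virial}
For $t\in[0,1]$,
\[
\mathcal M'(t)\ge\frac c\f\norm{\nabla g}^2,\qquad
|\mathcal M(t)|\le2\norm{\Re z_t}\big(\norm{\Lambda g}+C\f^{-1}\norm g_{H^2}\big).
\]
\end{lemma}

\begin{proof}
Direct computation gives $[A_t,\Lambda]=-\nabla\cdot\big(2G_t-(x\cdot\nabla)G_t\big)\nabla$ and $\mathcal M'=\frac1{2\f}\langle[A_t,\Lambda]z_t,z_t\rangle$. The first bound follows from \eqref{nontrap} and Lemma~\ref{rays}(c).

The function $\Lambda z_t$ solves \eqref{model} with source $-\frac1{2\f}[A_t,\Lambda]z_t$. By Lemma~\ref{rays}(c), $\norm{\Lambda z_t}\le\norm{\Lambda g}+C\f^{-1}\norm g_{H^2}$. The second bound follows from the Cauchy--Schwarz inequality.
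\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{stable}]
Let $h\in X$ with $\norm h=1$, and put $\tau=\norm{Th}$. We may assume $\tau\le\frac18$.

We first remove the high frequencies. Choose a smooth even $\eta$ with $0\le\eta\le1$, $\eta=1$ for $|\xi|\le4$ and $\eta=0$ for $|\xi|\ge5$. Define the Schwartz function $g=k_\f*h$ by $\hat g=\eta(\cdot/\f)\hat h$. The kernel $k_\f$ is real.

Since $|\nabla\Phi|\le\frac12$, integration by parts gives $\F(\overline P-1)(\xi)=O(|\xi|^{-k})$ for $|\xi|\ge\f$ and every $k$. Write $h=\overline Pw$, and split $w$ into its parts with frequencies below and above $3\f$. Young's inequality for the first part and Lemma~\ref{high} for the second give
\begin{equation}\label{trunc}
\norm{h-g}\le\norm{\hat h}_{L^2(|\xi|>4\f)}\le\norm{\hat w}_{L^2(|\xi|>3\f)}+C\f^{-2}\le\tau+C\f^{-2}\le\tfrac14 .
\end{equation}

Put $\Gamma=\norm{\nabla g}$. From $|\hat h|\le|\Omega|^{1/2}/(2\pi)$ we get $\norm{\hat h}_{L^2(|\xi|\le1)}\le\frac14$. With \eqref{trunc} this gives $\Gamma\ge\frac12$. Since $\hat g$ is supported in $|\xi|\le5\f$, it follows that $\norm g_{H^2}\le C\f\Gamma$. For $|x|>1$ and $x'\in\Omega$ we have $|x|\le2|x-x'|$, so
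\[
\norm{\Lambda g}\le\norm g+\Gamma+2\big\||x|\nabla k_\f\big\|_{L^1}\le C\Gamma .
\]

By Lemma~\ref{rays}(a), the operators $T_t$ are uniformly bounded on $L^2(\R^2)$. Hence \eqref{trunc} and Lemma~\ref{rays}(b) give
\begin{equation}\label{rez}
\norm{\Re z_{t_j}}\le C(\tau+\f^{-2}\Gamma)\qquad\text{for }t_j>0.
\end{equation}
If $t_1=0$, then $g$ is a constant multiple of a real function, and so $\mathcal M(0)=0$. In either case Lemma~\ref{virial} yields
\[
\frac{c(1-t_1)}\f\,\Gamma^2\le\mathcal M(1)-\mathcal M(t_1)\le C\Gamma(\tau+\f^{-2}\Gamma).
\]
For large $\f$ we conclude that $\frac12\le\Gamma\le C\f\tau$. This is the bound of order $\f^{-1}$.

Now let $t_1=0$ and $\alpha\ne0$. Then $\norm{\Re g}=\sin\alpha\,\norm g\ge\frac34\sin\alpha$. Since $\norm{z_t}$ is constant,
\[
\frac d{dt}\norm{z_t-g}^2\le\frac1\f\,|\langle G_t\nabla z_t,\nabla g\rangle|\le\frac{C\Gamma^2}\f .
\]
Together with \eqref{rez} and $\Gamma\le C\f\tau$, this gives
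\[
\tfrac34\sin\alpha\le\norm{\Re z_1}+C\f^{-1/2}\Gamma\le C\f^{1/2}\tau.\qedhere
\]
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{stable}]
Suppose that $t_1>0$ or $\alpha=0$. As in \cite[\S4.5]{MH}, take $g=-i\varphi$ with a fixed real $\varphi\in C_c^\infty(B(0,\frac12))$, $\varphi\neq0$. Then $\norm{\Re z_t}\le\norm{z_t-g}\le C/\f$ by \eqref{model} and Lemma~\ref{rays}(c). Lemma~\ref{rays}(b) gives $\norm{Tg}\le C/\f$.

Suppose that $t_1=0$ and $\alpha\ne0$. The matrix $\int_0^1G_t\,dt=(I+\nabla^2\Phi)^{-1}$ is uniformly positive definite. By the method of characteristics, the eikonal equation
\[
(I+\nabla^2\Phi)^{-1}\nabla\psi\cdot\nabla\psi=2(\pi-\alpha)
\]
has a smooth real solution on a disc in $\Omega$ about the origin. The radius of the disc and the bounds on $\psi$ can be taken uniform over $\mathcal B$. Fix a real cutoff $\chi\ne0$ in this disc, and put
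\[
g=-ie^{-i\alpha}\chi\cos(\sqrt\f\,\psi),\qquad
\tilde z_t=g\exp\Big(-\frac i2\int_0^tG_s\nabla\psi\cdot\nabla\psi\,ds\Big).
\]
Then $g\in X$, $\norm g^2\to\frac12\norm\chi^2$ and $\norm{\nabla g}\le C\f^{1/2}$. Moreover, in $L^2$,
\[
\tfrac1{2\f}A_t\tilde z_t=\tfrac12(G_t\nabla\psi\cdot\nabla\psi)\,\tilde z_t+O(\f^{-1/2})=i\partial_t\tilde z_t+O(\f^{-1/2}).
\]
Hence $\norm{z_1-\tilde z_1}\le C\f^{-1/2}$. By the eikonal equation, $\tilde z_1=i\chi\cos(\sqrt\f\,\psi)$ is purely imaginary. Lemma~\ref{rays}(b) now gives $\norm{T_1g}\le C\f^{-1/2}$.
\end{proof}

For $\Phi=0$ one can take $\psi=\sqrt{2(\pi-\alpha)}\,x_1$, and then $T_1g=2\Re z_1$ exactly. This argument works in any dimension, so the conjecture of \cite{MH} holds in every dimension considered there.

\section{Discussion and conclusions}\label{S6}

The benefit of homogeneity or of a second hologram is often explained by counting: there are as many real data functions as real unknowns. Our results show that algebraic stability also requires twin images to escape from the support. Theorem~\ref{stable} guarantees this for wavefronts that are small in $C^3$ and have bounded higher derivatives, even though their phase shifts may be of order $\f$. In Theorem~\ref{main} the twin images are trapped. The problem is then exponentially ill-conditioned even when, as for $n=3$, it is formally overdetermined. By Corollary~\ref{cor}, the algebraic estimates of \cite{MH} cannot be extended to the nonlinear model on the class of all objects whose holograms have weak contrast.

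These are asymptotic worst-case results. The wavefront is adapted to the distances, and a bounded part of the phase is adapted to $\f$. We have not optimized $c$ or $\f_0$, and we make no claim about typical aberrations or about the Fresnel numbers of a given experiment. The exponents in Theorem~\ref{main} and Proposition~\ref{universal} agree in order but not in the constant.

Our construction does not cover four or more planes. A ring has two real parameters, $b$ and $\gamma$, so it can meet the closing condition \eqref{gouy} for three prescribed planes but in general not for more. It remains open whether four holograms at suitable distances give algebraic stability for every smooth wavefront without caustics.

\end{document}
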